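# How Accurate Is Consensus With Local Counters? A Sharp Worst-Case Threshold for Undirected Switching Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In asynchronous stochastic approximation for consensus, each node selects its step size by counting the times at which it has heard a neighbor. We determine the worst-case accuracy of the limit as the number $n$ of nodes grows. The networks are undirected and free of delays, with bounded degrees and symmetric weights bounded above and below. Each node has been active for at least a fraction $\rho<1$ of the elapsed time, and joint connectivity holds over windows of a fixed length $h\ge1/\rho$. The step sizes are $\alpha(k+1)^{-\gamma}$, where $0<\gamma\le1$ and $\alpha$ is small enough to keep all self-weights at least $1/2$. A common clock would give every node the weight $1/n$ in the limit. With local counters and $q=\gamma(2/\rho-1)$, the largest possible weight has exact order $n^{-(1-q)/(1-\gamma)}$ if $q<1$, $(\log n)^{-1/2}$ if $q=1$, and $1$ if $q>1$. For $\gamma>1/2$ and independent link noises of unit variance, the worst-case variance of the limit has the same order. Hence, if $\rho\le2/3$, no square summable step size of this form makes the worst-case variance vanish as the network grows.**

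***Index Terms*—Asynchronous algorithms, backward product, consensus, influence, local counters, Nash inequality, stochastic approximation.**

## I. Introduction

One reason to run a consensus algorithm on a large network is that independent errors average out. If the weights are symmetric and all nodes use the same square summable step sizes, the limit is an unbiased estimate of the initial average [8]. With bounded degrees and independent link noises, its variance has order $1/n$.

A common step size needs a common clock. A standard substitute lets each node index its step size by a count of its own updates [2], [11]. Huang [6] applied this rule to noisy consensus over switching networks. The weight matrices need not then be doubly stochastic, even on undirected graphs, and he proved mean square consensus through the ergodicity of their backward products. That result concerns a fixed $n$ and does not describe the limit. We ask whether the limit still averages over the network.

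There is a reason to expect that it does. If every node is active a fraction $\rho$ of the time, all step sizes agree asymptotically within the factor $\rho^{-\gamma}$. Every weight matrix is then reversible with respect to a nearly uniform distribution. If the activity frequencies converge fast enough, each node does receive weight $O(1/n)$ (Proposition 2). General switching gives a very different answer.

*Example:* Let $\rho=0.9$, so that any two step sizes asymptotically differ by less than 12%. By Theorem 7, the worst-case variance of the limit has order $n^{-5/9}$ for $\gamma=2/3$ and $(\log n)^{-1/2}$ for $\gamma=9/11$. For $9/11<\gamma\le1$ it stays bounded away from zero, and one node can keep a fixed share of the limit however many nodes are added. ♢

Golub and Jackson [5] identified the vanishing of the largest weight as the condition for a large network to aggregate information, for time-invariant matrices. For noisy consensus, critical connectivity and convergence rates under a common gain are found in [3]. The effect of random weights that are not doubly stochastic is studied in [9]. The theory of cut-balanced chains [1], [15] applies to our matrices and gives each node a positive weight, but does not make the largest weight small.

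The closest work concerns reversible chains whose reversing measure changes with time. Such changes can cause exponentially slow consensus [12], loss of stability [14], and ballistic motion [7]. Heat kernel bounds under monotonicity assumptions are proved in [4]. With counters, the logarithm of the reversing measure changes by only $O(1/t)$ per step, while the transition rates also vanish. We are not aware of an earlier result that resolves the competition between these two effects.

This paper contributes the following:

- We bound the largest weight and the variance for all admissible networks, by applying Nash's method [10] in both directions of time.
- We construct networks of degree two that attain these bounds up to constant factors, including at the threshold $\gamma=\rho/(2-\rho)$. The networks do not depend on the data or the noise.

Section II gives the model. Sections III and IV contain the upper and lower bounds, which Section V combines. Section VI discusses their scope, and the longer proofs are in the appendices.

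A superscript on a state, counter or weight is an index. We write $|y|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\bar t=t+1$. Unless stated otherwise, the positive constants $c,C$ depend only on the parameters $(\alpha,\gamma,\rho,h,D,\underline b)$ introduced below. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. Asynchronous Consensus Algorithm

### A. The Algorithm

A *network* is a deterministic sequence $\{G_t,t\ge1\}$ of undirected graphs on $\{1,\dots,n\}$, $n\ge2$, with edge weights $b_{ij}(t)=b_{ji}(t)$. For nonadjacent $i\ne j$, set $b_{ij}(t)=0$. A node is *active* at time $t$ if it has a neighbor in $G_t$. Its counter $\theta_t^i$ is the number of times in $\{1,\dots,t\}$ at which it is active. The states obey

$$x_t^i=x_{t-1}^i+a_{\theta_t^i}\sum_{j\ne i}b_{ij}(t)\big(x_{t-1}^j+w_t^{ij}-x_{t-1}^i\big),\qquad t\ge1,\tag{1}$$

where $w_t^{ij}$ is the noise. Up to a shift of the time index, this is the asynchronous algorithm of [6] without delays.

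### B. Main Assumptions

Fix integers $D,h\ge2$ and a number $\underline b\in(0,1]$.

(**A1**) $a_k=\alpha(k+1)^{-\gamma}$, where $0<\gamma\le1$ and $0<\alpha\le1/(2D)$. ♢

(**A2**) All degrees are at most $D$, all edge weights lie in $[\underline b,1]$, and any $h$ consecutive graphs have a connected union. ♢

(**A3**) $\theta_t^i\ge\lfloor\rho t\rfloor$ for all $i$ and $t$, where $1/h\le\rho<1$. ♢

For $\rho=1/h$, (**A3**) follows from (**A2**), so smaller values of $\rho$ would add nothing. Let $\mathcal S_n$ be the set of networks on $n$ nodes satisfying (**A2**)–(**A3**). Define

$$\kappa=\gamma\Big(\frac1\rho-1\Big),\qquad \beta=\frac{1-\gamma}2,\qquad q=\gamma+2\kappa .$$

Then $1-q=2(\beta-\kappa)$. Our results are expressed through

$$R_n=\begin{cases}n^{-(1-q)/(1-\gamma)}=n^{\kappa/\beta-1},&q<1,\\(\log n)^{-1/2},&q=1,\\1,&q>1.\end{cases}\tag{2}$$

### C. Backward Products and Influence

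Call $m_t^i=1/a_{\theta_t^i}$ the *mass* of node $i$, and put $M_t=\mathrm{Diag}(m_t^1,\dots,m_t^n)$. Let $B_t$ have off-diagonal entries $b_{ij}(t)$ and zero row sums. The weight matrix of (1) is

$$A_t=I+M_t^{-1}B_t .$$

It is stochastic, with diagonal entries at least $1/2$. Put $\Psi_{t,s}=A_t\cdots A_{s+1}$ and $\Psi_{s,s}=I$. By (**A3**),

$$\max\{1,\rho t\}\le\theta_t^i+1\le\bar t,\qquad m_t^i\asymp\bar t^{\,\gamma}.\tag{3}$$

We use the following result [6, Th. 11 and the subsequent remark]. Let $0<\gamma\le1$, and let a sequence of stochastic matrices have off-diagonal entries $O(t^{-\gamma})$. Suppose these entries are at least a constant times $t^{-\gamma}$ on the edges of digraphs whose unions over successive intervals of bounded length are strongly connected. Then the backward products from every starting time converge to matrices with identical rows.

Hence there are probability vectors $\pi_s$ with

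$$\lim_{t\to\infty}\Psi_{t,s}=\mathbf 1\pi_s^T,\qquad \pi_{t-1}^T=\pi_t^TA_t .$$

*Definition 1:* The *influence* of node $j$ is $\pi_0^j$. The influence of a set $S$ is $\pi_0(S)=\sum_{j\in S}\pi_0^j$. ♢

Regular activity, such as that of a periodic schedule with a fixed period, gives no node a large influence.

*Proposition 2:* Assume (**A1**)–(**A3**) and $|\theta_t^i-\rho_it|\le C_0t^\nu$ for all $i$ and $t\ge1$, where $\rho_i\in[\rho,1]$ and $0\le\nu<\gamma$. Then $\pi_0^j\le C/n$ for all $j$, where $C$ also depends on $C_0$ and $\nu$.

*Proof:* Let $v^i=\rho_i^\gamma$. The entries of $M_t^{-1}v$ are $\alpha t^{-\gamma}+O(t^{\nu-1-\gamma})$. Since $\mathbf 1^TB_t=0$ and the degrees are bounded, $v^TA_t\le(1+Ct^{\nu-1-\gamma})v^T$ entrywise. These factors have a finite product, so $(v^T\mathbf 1)\pi_0\le Cv$. □

## III. Upper Bounds on Influence

### A. Weighted Norms

Define

$$\|y\|_t^2=y^TM_ty,\qquad \mathcal D_t(y)=-y^TB_ty=\sum_{i<j}b_{ij}(t)(y^i-y^j)^2 .$$

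We have $|y|\le\|y\|_t$ and

$$\mathcal D_t(y)\le2D|y|^2\le\|y\|_t^2.\tag{4}$$

The matrix $A_t$ is self-adjoint for the inner product of $\|\cdot\|_t$, and by (4) its spectrum lies in $[0,1]$. Therefore

$$\|A_ty\|_t^2\le\|y\|_t^2-\mathcal D_t(y),\qquad \mathcal D_t(A_ty)\le\mathcal D_t(y),\qquad \|A_ty-y\|_t^2\le\mathcal D_t(y).\tag{5}$$

By (3),

$$1\le m_t^i/m_{t-1}^i\le\lambda_t:=\Big(1+\frac1{\max\{1,\rho(t-1)\}}\Big)^\gamma.\tag{6}$$

Since $\log\lambda_t=\gamma/(\rho t)+O(t^{-2})$,

$$\Gamma_t:=\prod_{s=1}^t\lambda_s(1+s^{-2})\asymp\bar t^{\,\gamma+\kappa}.\tag{7}$$

Finally, if $x_t=A_tx_{t-1}$, then

$$Q_t:=\mathbf 1^TM_tx_t=\mathbf 1^TM_tx_{t-1}.\tag{8}$$

Thus $Q_t$ changes only through the growth of the masses.

### B. Forward and Backward Energies

Fix a node $j$, and let $x_t$ be the $j$th column of $\Psi_{t,0}$. Put $f_t=M_t^{-1}\pi_t$ and

$$E_t=\|x_t\|_t^2/\Gamma_t,\qquad F_t=\Gamma_t\|f_t\|_t^2,\qquad H(s,t)=\sum_{s<\tau\le t}\tau^{-q}.$$

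Since $\pi_0^j=\pi_t^Tx_t=f_t^TM_tx_t$, we have for every $t$

$$\pi_0^j\le(E_tF_t)^{1/2},\qquad |\pi_t|^2\asymp\bar t^{\,-\kappa}F_t.\tag{9}$$

*Lemma 3:* Under (**A1**)–(**A3**), $E_t$ is nonincreasing and $F_t$ is nondecreasing. For $s\ge0$ and $t\ge s+h$,

$$\max\{E_t,F_s\}\le C\big(t^\kappa/n+H(s,t)^{-1/2}\big).$$

*Proof:* See Appendix A. □

*Theorem 4:* Under (**A1**), every network in $\mathcal S_n$ satisfies

$$\max_j\pi_0^j\le CR_n,\qquad \sup_{s\ge0}|\pi_s|^2\le CR_n .$$

*Proof:* The claim is trivial for $q>1$, and we may assume that $n$ is large.

Let $q<1$ and $T_n=\lceil n^{1/\beta}\rceil$. For $t=2s+T_n$,

$$H(s,t)^{-1/2}\le Ct^{\kappa-\beta}\le Ct^\kappa/n .$$

Lemma 3 gives $F_s\le C(s+T_n)^\kappa/n$ for all $s$. With $s=0$ it also gives $E_{T_n}\le CT_n^\kappa/n$. Since $T_n^\kappa/n\asymp R_n$, both bounds follow from (9).

Let $q=1$ and $s_n=\lceil n^{1/(4\kappa)}\rceil$. Apply Lemma 3 to the pairs $(0,s_n)$ and $(s_n,s_n^2)$. It shows that $E_{s_n}$ and $F_{s_n}$ are at most $C(\log n)^{-1/2}$. By (9) and monotonicity, this bounds $\pi_0^j$, and also $|\pi_s|^2$ for $s\le s_n$. For $s>s_n$, the pair $(s,2s)$ gives $|\pi_s|^2\le C(1/n+s^{-\kappa})\le Cn^{-1/4}$. □

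## IV. Networks That Concentrate Influence

We first describe the mechanism. A node whose counter is near $\rho t$ gains mass at the relative rate $\gamma/t$ if it is active as rarely as allowed. If it becomes continuously active, the rate is $(\gamma+\kappa)/t$ for a short while. By (8), a group that has become heavier in this way can pass its values to a slightly larger group of lighter nodes. Repeating the transfer makes the group grow like $t^\kappa$. Meanwhile the links needed for connectivity spread the values over about $t^\beta$ nodes. The threshold $q=1$ is the equality $\kappa=\beta$.

The transfers must lose almost nothing. We arrange that nodes with falling values meet nodes with rising values at nearly the same level, as in a countercurrent heat exchanger.

### A. Tracking a Prescribed Profile

The next lemma lets us prescribe the trajectory instead of solving the recursion.

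*Lemma 5:* Assume (**A1**)–(**A3**). Let $x_s=u_s$, and for $s<t\le s'$ let

$$x_t=A_tx_{t-1},\qquad u_t-u_{t-1}=M_t^{-1}v_t+r_t,$$

where $(v_t^Ty)^2\le J_t\mathcal D_t(y)$ for all $y$ and some $J_t\ge0$. Then

$$\frac{\|x_{s'}-u_{s'}\|_{s'}}{\Gamma_{s'}^{1/2}}\le2\Big(\sum_{s<t\le s'}\frac{\mathcal D_t(u_{t-1})+J_t}{\Gamma_t}\Big)^{1/2}+\sum_{s<t\le s'}\frac{\|r_t\|_t}{\Gamma_t^{1/2}} .$$

*Proof:* Put $e_t=x_t-u_t$, $p=B_tu_{t-1}-v_t$ and $P_t=\mathcal D_t(u_{t-1})^{1/2}+J_t^{1/2}$. Then

$$e_t+r_t=A_te_{t-1}+M_t^{-1}p,\qquad |p^Ty|\le P_t\mathcal D_t(y)^{1/2}.$$

By (4), $\|M_t^{-1}p\|_t\le P_t$. Expanding the square and using (5) and (6),

$$\begin{aligned}\|e_t+r_t\|_t^2&\le\|e_{t-1}\|_t^2-\mathcal D_t(e_{t-1})+2P_t\mathcal D_t(e_{t-1})^{1/2}+P_t^2\\&\le\lambda_t\|e_{t-1}\|_{t-1}^2+2P_t^2 .\end{aligned}$$

Divide by $\Gamma_t$ and iterate, using $((a+b)^2+c^2)^{1/2}\le(a^2+c^2)^{1/2}+b$ for $a,b,c\ge0$. Since $2P_t^2\le4(\mathcal D_t(u_{t-1})+J_t)$, the lemma follows. □

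### B. Small Sets With Large Influence

*Theorem 6:* Assume (**A1**). For all sufficiently large $n$, there are a network in $\mathcal S_n$ and a set $S$ of nodes such that

$$|S|\le C/R_n,\qquad \pi_0(S)\ge c .$$

The network has unit weights and degrees at most two, and $G_1$ is a spanning path.

*Proof:* Call step $t$ *full* if $\lceil\rho t\rceil>\lceil\rho(t-1)\rceil$. Step 1 is full, there are $\lceil\rho t\rceil$ full steps up to time $t$, and any $h$ consecutive steps include one. So a network with unit weights and degrees at most two lies in $\mathcal S_n$ if it uses a spanning path at every full step. Appendix B constructs the required network of this kind for $\gamma<1$, and Appendix C does so for $\gamma=1$. □

## V. Accuracy of Mean Square Consensus

(**A4**) The initial state $X_0$ is deterministic. The noises $w_t^{ij}$, indexed by times and ordered pairs, are independent with mean zero and variance one. ♢

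Let $X_t$ be the state vector of (1), and let $\xi_t^i=\sum_{j\ne i}b_{ij}(t)w_t^{ij}$. Then

$$X_t=\Psi_{t,0}X_0+\sum_{s=1}^t\Psi_{t,s}M_s^{-1}\xi_s .$$

The summands are orthogonal, and each component of the $s$th has variance $O(s^{-2\gamma})$ uniformly in $t$. For $\gamma>1/2$, dominated convergence shows that every state converges in mean square to $x^*=\pi_0^TX_0+\sum_{s\ge1}\pi_s^TM_s^{-1}\xi_s$. Moreover,

$$\mathrm{Var}(x^*)=\sum_{s\ge1}\sum_i\big(\pi_s^ia_{\theta_s^i}\big)^2\sum_{j\ne i}b_{ij}(s)^2.\tag{10}$$

*Theorem 7:* Assume (**A1**), and let $R_n$ be given by (2). As $n\to\infty$,

$$\sup_{\mathcal S_n}\max_j\pi_0^j\asymp\sup_{\mathcal S_n}|\pi_0|^2\asymp R_n .$$

If in addition $\gamma>1/2$ and (**A4**) holds, then

$$\sup_{\mathcal S_n}\mathrm{Var}(x^*)\asymp R_n .$$

*Proof:* The upper bounds follow from Theorem 4, since (10) is at most $C\sum_ss^{-2\gamma}|\pi_s|^2$. For the network of Theorem 6,

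$$\max_j\pi_0^j\ge|\pi_0|^2\ge\pi_0(S)^2/|S|\ge cR_n .$$

All counters equal one at time 1, so $A_1$ is symmetric and $|\pi_0|\le|\pi_1|$. The term $s=1$ of (10) is therefore at least $a_1^2|\pi_0|^2\ge cR_n$. □

*Corollary 8:* Assume (**A1**), (**A4**) and $\gamma>1/2$. The worst-case variance over $\mathcal S_n$ tends to zero if and only if $\gamma\le\rho/(2-\rho)$. Such an exponent exists if and only if $\rho>2/3$. □

*Remark:* Under joint connectivity alone we have $\rho=1/h\le1/2$. The worst-case variance then stays bounded away from zero for every exponent in the range $(1/2,1]$ used in [6], already when $h=2$. ♢

*Remark:* If the initial states are independent unbiased measurements of one quantity with unit variance, then $|\pi_0|^2$ is the mean square error of the noiseless limit. The loss of accuracy therefore occurs on perfect links too. ♢

## VI. Concluding Remarks

Local counters preserve mean square consensus, but they can remove the statistical benefit of a large network. The lower bounds also apply to any larger class of networks, such as those with delays or directed links. The upper bounds have been proved only for symmetric weights without delays, and both bounds use the step sizes in (**A1**).

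There is a simple remedy if neighbors can exchange their counters without error. Let both ends of the edge $\{i,j\}$ use the step size $a_{\max\{\theta_t^i,\theta_t^j\}}$. The weight matrices are then symmetric, and the result quoted in Section II-C still applies, so $\pi_s=\mathbf 1/n$. It would be of interest to know whether a rule using only a node's own activity history can restore the variance $O(1/n)$.

## Appendix A
## Proof of Lemma 3

*Lemma A.1:* Let $\ell>0$, $y\ge0$, $\mathbf 1^Ty\le\ell$ and $|y|^2\ge4\ell^2/n$. Then for every $\tau\ge0$,

$$\sum_{\tau<t\le\tau+h}\mathcal D_t(y)\ge\underline b\,|y|^6/(8\ell^4).$$

*Proof:* Let $\mu=\max_iy^i$, so that $\mu\ge|y|^2/\ell\ge4\ell/n$. At most $2\ell/\mu\le n/2$ entries are at least $\mu/2$. The union graph therefore has a path of at most $2\ell/\mu$ edges from a maximal entry to an entry below $\mu/2$. By the Cauchy–Schwarz inequality, the sum is at least $\underline b(\mu/2)^2\mu/(2\ell)$. Now use $\mu\ge|y|^2/\ell$. □

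*Proof of Lemma 3:*

Step 1) (Single steps) By (5) and (6),

$$\|x_t\|_t^2\le\lambda_t\|x_{t-1}\|_{t-1}^2-\mathcal D_t(x_{t-1}),\qquad |x_t-x_{t-1}|^2\le\mathcal D_t(x_{t-1}).$$

Hence

$$\mathcal D_t(x_{t-1})+|x_t-x_{t-1}|^2\le2\Gamma_t(E_{t-1}-E_t).\tag{A.1}$$

Since $A_t^T=M_tA_tM_t^{-1}$, we have $f_{t-1}=M_{t-1}^{-1}M_tA_tf_t$. So $\|f_{t-1}\|_{t-1}^2\le\lambda_t(\|f_t\|_t^2-\mathcal D_t(f_t))$, and the definition of $\Gamma_t$ gives

$$F_t-F_{t-1}\ge\tfrac12\Gamma_t\big(t^{-2}\|f_t\|_t^2+\mathcal D_t(f_t)\big).$$

Also,

$$f_{t-1}-f_t=(M_{t-1}^{-1}M_t-I)A_tf_t+(A_t-I)f_t,$$

and $\lambda_t-1\le C/t$. Using (5) again,

$$\mathcal D_t(f_t)+|f_t-f_{t-1}|^2\le C\Gamma_t^{-1}(F_t-F_{t-1}).\tag{A.2}$$

Inequalities (A.1) and (A.2) prove the monotonicity claims.

Step 2) (Windows) By (4), $\mathcal D_t(y)\le2\mathcal D_t(y')+4D|y-y'|^2$. Summing over $\tau<t\le\tau+h$ and using (A.1) and (A.2), we obtain

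$$\sum_t\mathcal D_t(x_\tau)\le C\Gamma_\tau(E_\tau-E_{\tau+h}),\qquad \sum_t\mathcal D_t(f_{\tau+h})\le C\Gamma_\tau^{-1}(F_{\tau+h}-F_\tau).$$

By (6) and (8), $Q_\tau\le C\Gamma_\tau$. Together with (3) and (7), this gives

$$\mathbf 1^Tx_\tau\le C\bar\tau^{\kappa},\qquad |x_\tau|^2\asymp\bar\tau^{\kappa}E_\tau .$$

Since $\pi_{\tau+h}$ is a probability vector,

$$\mathbf 1^Tf_{\tau+h}\le C\bar\tau^{-\gamma},\qquad |f_{\tau+h}|^2\asymp\bar\tau^{-\kappa-2\gamma}F_{\tau+h}.$$

Lemma A.1 now yields

$$\begin{aligned}E_\tau\ge C\bar\tau^\kappa/n&\ \Longrightarrow\ E_\tau-E_{\tau+h}\ge c\bar\tau^{-q}E_\tau^3,\\F_{\tau+h}\ge C\bar\tau^\kappa/n&\ \Longrightarrow\ F_{\tau+h}-F_\tau\ge c\bar\tau^{-q}F_{\tau+h}^3 .\end{aligned}\tag{A.3}$$

Step 3) (Summation) Consider $\tau=s,s+h,\dots$ with $\tau+h\le t$. The sum of $\bar\tau^{-q}$ over these values is at least $cH(s,t)$.

If the first premise in (A.3) fails for one such $\tau$, then $E_t\le E_\tau\le Ct^\kappa/n$. Otherwise, convexity gives $E_{\tau+h}^{-2}-E_\tau^{-2}\ge c\bar\tau^{-q}$ for all of them, so $E_t^{-2}\ge cH(s,t)$.

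In the same way, either $F_s\le F_{\tau+h}\le Ct^\kappa/n$ for some $\tau$, or $F_\tau^{-2}-F_{\tau+h}^{-2}\ge c\bar\tau^{-q}$ for all of them. In the second case $F_s^{-2}\ge cH(s,t)$. □

## Appendix B
## Proof of Theorem 6 for $\gamma<1$

Let $\omega=\min\{\kappa,\beta\}/2$. The construction has three parameters: $\delta\in(0,1/4]$, an integer $t_0$ with $\delta^2t_0^{1-2\omega}\ge1$, and $C_1\ge2$. They are fixed in Step 5. Until then, the constants $c,C$ do not depend on them.

Step 1) (Stages) For an integer $T>t_0$, define

$$\epsilon_k=\delta\big[t_k^{-\omega}+(t_k/T)^\omega\big],\qquad t_{k+1}=t_k+\lceil\epsilon_kt_k\rceil .$$

Let $K$ be the first index with $t_K\ge T$. For $0\le k<K$, *stage $k$* consists of the steps $t_k<t\le t_{k+1}$. For these $k$,

$$\epsilon_k\le1/2,\qquad \epsilon_k^2t_k\ge1,\qquad t_{k+1}\le(1+2\epsilon_k)t_k .$$

In particular, consecutive values of $\epsilon_k$ are comparable. Put $t_{-1}=t_0$ and

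$$N=C_1H(0,T)^{1/2},\qquad N_k=\lceil Nt_{k-1}^\kappa\rceil\quad(0\le k\le K).$$

For each fixed real $p$, we have $\epsilon_kt_k^p\le C\int_{t_k}^{t_{k+1}}t^{p-1}dt$. Combine this with the definition of $\epsilon_k$, with $1\le\delta^{-1}\epsilon_kt_k^\omega$, and with $1\le\delta^{-1}\epsilon_k(T/t_k)^\omega$, respectively. This gives

$$\sum_{k<K}\epsilon_k^2\le C\delta,\qquad \sum_{k<K}\frac1{N_k}\le\frac{C}{\delta t_0^{\kappa/2}},\qquad \sum_{k\le K}N_k\le\frac{CNT^\kappa}\delta.\tag{B.1}$$

Given a large $n$, let $T$ be the largest integer for which the last bound is at most $n$. Then $NT^\kappa\asymp\delta n$, and we can choose disjoint sets of nodes $S_0,\dots,S_K$ with $|S_k|=N_k$.

Step 2) (The profile and the network) Divide $[k,k+1]$ into $N_k$ equal closed intervals, called cells, and assign one cell $I_i$ to each $i\in S_k$. Let $\varphi(z)=\max\{0,1-2|z|\}$ and

$$\sigma_k=\frac1{t_{k+1}-t_k},\qquad z_t=k+\tfrac12+\sigma_k(t-t_k)\quad(t_k\le t\le t_{k+1}).$$

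Let $u_t^i$ be the average of $\varphi(\cdot-z_t)$ over $I_i$, and let $u_t^i=0$ if $i$ has no cell. During stage $k$, this profile moves from $S_k$ to $S_{k+1}$ and vanishes on all other nodes.

At a step $t$ of stage $k$, put $\bar z=(z_{t-1}+z_t)/2$. List $S_k\cup S_{k+1}$ as $i_1,i_2,\dots$ so that the distances $d_l=\mathrm{dist}(\bar z,I_{i_l})$ are nondecreasing. The graph $G_t$ is the path through these nodes in this order. If $t$ is full, the path continues from its last node through all remaining nodes. Otherwise the remaining nodes are isolated.

For $t\le t_0$, use a spanning path at full steps and no edges at other steps. For $t>t_K$, use a spanning path at every step.

Step 3) (Consecutive groups have nearly equal total mass) At a step $t$ of stage $k$, the counters in $S_{k+1}$ and $S_k$ are, respectively,

$$\theta=\lceil\rho t_k\rceil+t-t_k,\qquad \theta'=\lceil\rho t_{k-1}\rceil+t-t_{k-1}.$$

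Let $m,m'$ be the corresponding masses, and put $\Delta=t_k-t_{k-1}=O(\epsilon_kt_k)$. We have

$$\theta'-\theta=(1-\rho)\Delta+O(1),\qquad \rho t_k\le\theta+1\le\rho t_k(1+C\epsilon_k).$$

Since $1/t_k\le\epsilon_k^2$, it follows that

$$\log\frac{m'}m=\frac{\kappa\Delta}{t_k}+O(\epsilon_k^2),\qquad \log\frac{N_{k+1}}{N_k}=\frac{\kappa\Delta}{t_k}+O\Big(\epsilon_k^2+\frac1{N_k}\Big).$$

Therefore

$$\Big|\frac{N_{k+1}m}{N_km'}-1\Big|\le C\zeta_k,\qquad \zeta_k:=\epsilon_k^2+\frac1{N_k}.\tag{B.2}$$

Step 4) (The terms in Lemma 5) Keep $t$ in stage $k$. The function

$$g(z)=\varphi(z-z_t)-\varphi(z-z_{t-1})$$

is odd about $\bar z$, vanishes outside $[k,k+2]$, and satisfies $|g|\le2\sigma_k$. Define $v_t^i=N_{k+1}m\int_{I_i}g$ for $i\in S_k\cup S_{k+1}$, and $v_t^i=0$ otherwise. Put $r_t=u_t-u_{t-1}-M_t^{-1}v_t$.

The vector $r_t$ vanishes outside $S_k$. On $S_k$, (B.2) gives $|r_t^i|\le C\zeta_k\sigma_k$. Since $N_k\asymp Nt^\kappa$,

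$$\|r_t\|_t\le C\zeta_k\sigma_k(N\Gamma_t)^{1/2}.\tag{B.3}$$

Let $U_l$ be the union of the first $l$ cells in the list. All these cells have length at most $1/N_k$. So $U_l$ contains every point of $[k,k+2]$ at distance less than $d_l$ from $\bar z$, and no point at distance greater than $d_l+1/N_k$. Since $g$ is odd about $\bar z$,

$$\Big|\int_{U_l}g\Big|\le4\sigma_k/N_k .$$

Thus the partial sums of $v_t$ along the path are at most $Ct^\gamma\sigma_k$ in absolute value, and the total sum is zero. Summation by parts and the Cauchy–Schwarz inequality show that we may take

$$J_t=CN_kt^{2\gamma}\sigma_k^2 .$$

Next we bound $\mathcal D_t(u_{t-1})$. A cell not containing $\bar z$ adjoins a cell strictly nearer to $\bar z$, so $d_{l+1}-d_l\le1/N_k$. Also,

$$|u_{t-1}^{i_l}-\varphi(d_l)|\le2/N_k+\sigma_k .$$

The last cell in the list has distance at least $1-1/N_k\ge1/2$, where $\varphi$ vanishes. Hence $u_{t-1}$ changes by at most $C(1/N_k+\sigma_k)$ across each edge meeting $S_k\cup S_{k+1}$. It does not change across other edges. Consequently

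$$\mathcal D_t(u_{t-1})\le C(1/N_k+N_k\sigma_k^2).$$

Using $\sigma_k\le C\delta^{-1}t^{\omega-1}$ and (7), we conclude that

$$\frac{\mathcal D_t(u_{t-1})+J_t}{N\Gamma_t}\le C\Big(\frac{t^{-q}}{N^2}+\frac{t^{\gamma-2+2\omega}}{\delta^2}\Big).\tag{B.4}$$

Step 5) (Choice of parameters) Let $x_t=\Psi_{t,t_0}u_{t_0}$, whose entries lie in $[0,1]$. Note that $\gamma-1+2\omega\le-\beta$ and $H(0,t_K)\le2H(0,T)$. Lemma 5, with (B.1), (B.3) and (B.4), gives

$$\frac{\|x_{t_K}-u_{t_K}\|_{t_K}}{(N\Gamma_{t_K})^{1/2}}\le C\Big(\frac1{C_1}+\delta+\frac{t_0^{-\beta/2}+t_0^{-\kappa/2}}\delta\Big).$$

The entries of $u_{t_K}$ have average $1/2$ on $S_K$, so $\|u_{t_K}\|_{t_K}^2\ge cN\Gamma_{t_K}$. Choose $\delta$ small, and then $t_0$ and $C_1$ large, so that

$$\|x_{t_K}-u_{t_K}\|_{t_K}\le\tfrac12\|u_{t_K}\|_{t_K}.$$

These choices do not depend on $n$, and from now on constants may depend on them. With $Q_t$ as in (8),

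$$Q_{t_K}\ge\|x_{t_K}\|_{t_K}^2\ge cNT^{\gamma+\kappa}\ge cn(t_K+1)^\gamma.\tag{B.5}$$

Step 6) (The limit) For $t>t_K$ all nodes are active and $\theta_{t-1}^i+1\le t$. Hence $m_t^i/m_{t-1}^i\ge((t+1)/t)^\gamma$. By (8), $Q_t/\bar t^{\,\gamma}$ is nondecreasing for $t\ge t_K$. On the other hand,

$$Q_t/\bar t^{\,\gamma}\le\alpha^{-1}\mathbf 1^Tx_t\longrightarrow\alpha^{-1}n\,\pi_{t_0}^Tu_{t_0}\le\alpha^{-1}n\sum_{i\in S_0}\pi_{t_0}^i .$$

So (B.5) gives $\sum_{i\in S_0}\pi_{t_0}^i\ge c$. The diagonal entries of every $A_t$ are at least $1/2$, so $\pi_0\ge2^{-t_0}\pi_{t_0}$. Thus $\pi_0(S_0)\ge c$.

It remains to bound $|S_0|\le CN$, using $NT^\kappa\asymp n$.

- If $q<1$, then $N\asymp T^{\beta-\kappa}$ and $n\asymp T^\beta$.
- If $q=1$, then $N\asymp(\log T)^{1/2}\asymp(\log n)^{1/2}$.
- If $q>1$, then $N\asymp1$.

In each case $N\asymp1/R_n$, and we take $S=S_0$. □

## Appendix C
## Proof of Theorem 6 for $\gamma=1$

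Here $q>1$, so we need a set of bounded size. The transfers of Appendix B are now too slow. We instead make the boundary between high and low values drift, by varying link frequencies and masses out of phase. This is the pumping principle of [13]; see also [7].

Step 1) (The network) Give node $i$ the *position* $\min\{i,n+1-i\}$, and let $K=\lceil n/2\rceil$. For $k<K$, *link $k$* consists of the edges $\{k,k+1\}$ and $\{n-k,n+1-k\}$. For $k\le n/2$, *rung $k$* is the edge $\{k,n+1-k\}$.

At full steps, use the path $1,2,\dots,n$. Let $L$ be a large multiple of 8. The *cycles* are the intervals $(s,Ls]$ with $s=L^j$, $j\ge j_0$, where $j_0$ is large. At the steps of a cycle that are not full, use:

- all odd links, during $(s,Ls/4]$;
- all even rungs, during $(Ls/4,Ls/2]$;
- all odd rungs, during $(Ls/2,Ls]$, until they have been used as often as the even rungs.

The last interval has enough such steps when $s$ is large. All steps not yet specified have no edges.

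Step 2) (A random walk) Apply the same schedule to the positions $k\in\mathbb Z$, with all links present at full steps. The counters then depend only on the parity of $k$. Write $a_t^k$ for the step size at position $k$, and $a_t^e,a_t^o$ for its even and odd values. Both have order $1/t$. Let $\chi_t^k$ be the indicator that link $k$ is present at step $t$.

Define a Markov chain $Y_t$ on $\mathbb Z$. At step $t$, it jumps from $k$ to $k+1$ with probability $\chi_t^ka_t^{k+1}$, and to $k-1$ with probability $\chi_t^ka_t^k$. Otherwise it stays at $k$. We claim that in every cycle

$$\mathbb E[Y_{Ls}-Y_s\mid Y_s]\ge c.\tag{C.1}$$

Condition on $Y_s$, and put $\eta_t=\mathbb P(Y_t\text{ is even})-1/2$. During $(s,Ls/4]$ the two step sizes have a common value $\hat a_t$, so the mean increment of $Y_t$ is zero. Moreover,

$$\eta_t=\begin{cases}(1-4\hat a_t)\eta_{t-1},&t\text{ full},\\(1-2\hat a_t)\eta_{t-1}+\hat a_t,&\text{otherwise}.\end{cases}$$

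The initial value contributes at most $CL^{-2\alpha}$ in absolute value to $\eta_{Ls/4}$. The added terms are nonnegative, and those from $(Ls/8,Ls/4]$ contribute at least a positive constant independent of $L$. Fix $L$ so large that $\eta_{Ls/4}\ge c$.

During $(Ls/4,Ls]$ the chain moves only at full steps. Each such step multiplies $\eta$ by $1-2(a_t^e+a_t^o)$, so $\eta_t\ge c$ throughout this interval. The mean increment at such a step is

$$2(a_t^o-a_t^e)\eta_{t-1}.$$

It is nonnegative, because the even counter is at least the odd counter. On $(3Ls/8,Ls/2]$ the counters differ by at least $(1-\rho)Ls/8-1$, so $a_t^o-a_t^e\ge c/(Ls)$. That interval has at least $cLs$ full steps. This proves (C.1).

Given the past, the number of jumps in a cycle is dominated by a sum of independent Bernoulli variables with bounded total mean. Its conditional second moment is therefore bounded. By (C.1) and the strong law for martingale differences, $\liminf_jY_{L^j}/j\ge c$ almost surely. By the Borel–Cantelli lemma, cycle $j$ has $o(j)$ jumps almost surely. Hence $Y_t\to\infty$ almost surely.

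The chain is invariant under even shifts. So there is an even $k_0$, independent of $n$, such that the chain started at $Y_0=k_0$ never visits $0$ with probability at least $1/2$.

Step 3) (Comparison with the network) For $k\ge1$, let

$$y_t^k=\mathbb P\big(Y_t\ge k\text{ and }Y_\tau\ge1\text{ for all }\tau\le t\big).$$

This is nonincreasing in $k$, and $y_t^1\ge1/2$. Counting the jumps between $k-1$ and $k$ gives

$$y_t^k=y_{t-1}^k+a_t^k\big[\chi_t^{k-1}(y_{t-1}^{k-1}-y_{t-1}^k)+\chi_t^k(y_{t-1}^{k+1}-y_{t-1}^k)\big],\tag{C.2}$$

where the first term in brackets is absent for $k=1$.

Let $\hat y_t\in\mathbb R^n$ assign the value $y_t^k$ to each node at position $k$. Rungs join equal values of $\hat y_t$. Hence, at positions $k<K$, (C.2) is exactly the corresponding row of $\hat y_t=A_t\hat y_{t-1}$.

A node at position $K$ has a counter no larger than the counter of position $K$ in Step 2. Its update therefore includes the nonnegative first term of (C.2) with at least the same coefficient, and it omits the nonpositive second term. So $\hat y_t\le A_t\hat y_{t-1}$ in every row, and $\hat y_t\le\Psi_{t,0}\hat y_0$.

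For large $n$, the vector $\hat y_0$ is the indicator of a set $S$ of $2k_0$ nodes. Letting $t\to\infty$ in the first row gives $\pi_0(S)\ge1/2$. □
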